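# Minimax rates for compositional Poisson intensities under the small value bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a compositional Poisson intensity under squared Hellinger loss, when the set where the intensity is at most $\tau$ has measure $O(\tau^\alpha)$ with $0<\alpha<1$. Yara and Terada (2026) proved a rate $\phi_n\log^3n$ for maximum likelihood over deep ReLU networks and left its optimality for $\alpha>0$ open. We show that the answer depends on how the layers of the composition are connected. If the hardest layers are bottlenecks preceded by sufficiently smooth maps, a narrower network improves on $\phi_n$ by a power of $n$. We prove lower bounds with the same exponent for a large family of classes, including nonlinear single-index and multi-index models, whose minimax exponent depends on the ambient dimension. If a hardest layer can be bypassed, we give conditions under which the minimax risk is of exact order $\phi_n$. An example shows that smoothness before a bottleneck is necessary for the improvement. The main tool is a lower bound on the volume of preimages under smooth maps.

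## 1 Introduction

Event rates are often close to zero over part of the observation domain or part of the covariate range. A neuron, for instance, may be almost silent for most stimuli. Hellinger loss gives a large weight to errors in such regions, so their size affects the attainable accuracy.

We observe $n$ independent Poisson point patterns, each with a covariate vector. The intensity is a composition of Hölder maps, as in Schmidt-Hieber (2020), and satisfies the small value bound of Bos and Schmidt-Hieber (2022) with exponent $\alpha$. We ask how the minimax risk depends on $\alpha$.

Hellinger risk bounds for Poisson processes with covariates were obtained by Sart (2015). The closest work is Yara and Terada (2026). Their Theorem 2 bounds the risk of the network maximum likelihood estimator by $\phi_n\log^3n$, where
$$
\phi_n=\max_i n^{-a\beta_i^*/(a\beta_i^*+t_i)},\qquad a=1+\alpha,
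$$
and $t_i,\beta_i^*$ are the input dimension and effective smoothness of layer $i$. Their lower bound covers $\alpha=0$. In related work, Kaji (2026) weakens the likelihood ratio condition for sieve estimators, and Nagler (2026) removes logarithmic factors in network regression. Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016) show that a Hölder density or intensity can be estimated more accurately where it is small. We take from them the idea of adapting the resolution to the level of the intensity.

In a composition, the cost of this refinement depends on the image of the low-intensity set under the inner layers. That image can be large even when the set is small. We control it by a geometric inequality, which replaces $t_i$ in $\phi_n$ by an explicit smaller number at suitable bottleneck layers. For a $\beta$-smooth function of $t$ sufficiently smooth indices of $d$ variables, with $\alpha\beta<d-t+1$, the minimax exponent is
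$$
\min\left\{\frac{2\beta}{2\beta+t},\ \frac{a\beta}{a\beta+t-\alpha\beta/(d-t+1)}\right\}. \tag{1}
$$
It exceeds the earlier exponent $a\beta/(a\beta+t)$ throughout this range. Section 4 states the results, and Sections 5–7 prove them. Section 8 lists the classes for which the exact exponent remains open.

## 2 Model and maximum likelihood estimation

### 2.1 Observations and Hellinger loss

Let $(Z_1,X_1),\dots,(Z_n,X_n)$ be independent copies of $(Z,X)$. The covariate $Z\in[0,1]^{d_z}$ has a density bounded above and away from zero. Given $Z=z$, the pattern $X$ is a Poisson process on $[0,1]^{d_x}$ with Lebesgue intensity $S_0(\cdot\mid z)$. This is the setting of the lower bound of Yara and Terada (2026); their upper bound allows more general designs.

A maximum likelihood estimator over a class $\mathcal F$ is a measurable minimizer $\widehat S_n\in\mathcal F$ of
$$
\ell_n(S)=\frac1n\sum_{i=1}^n\Big\{\int S(x\mid Z_i)\,dx-\int\log S(x\mid Z_i)\,X_i(dx)\Big\}.
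$$
Put $d=d_x+d_z$, and let $\mu$ be the product of Lebesgue measure and the law of $Z$. We regard intensities as functions on $[0,1]^d$ and from now on write $x$ for a point of that cube. The loss and the excess risk are
$$
\widetilde H^2(S,S_0)=\frac12\int(\sqrt S-\sqrt{S_0})^2d\mu,\qquad
R(S)=\int\Big(S_0\log\frac{S_0}S+S-S_0\Big)d\mu .
$$
Since $\log y\le y-1$, we have $R(S)\le\int(S-S_0)^2/S\,d\mu$.

### 2.2 Intensity class and network class

The space $C^\beta$ consists of functions with bounded derivatives up to order $\lceil\beta\rceil-1$, those of highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$. In particular, $C^1$ means Lipschitz.

Fix $0<\alpha<1$. The class $\mathcal G_\alpha$ consists of the nonnegative functions $S_0=g_q\circ\dots\circ g_0$ with the following properties.

- Layer $g_i$ maps a cube in $[-K,K]^{d^{(i)}}$ to a cube in $[-K,K]^{d^{(i+1)}}$, where $d^{(0)}=d$ and $d^{(q+1)}=1$.
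- Each component of $g_i$ has at most $t_i$ arguments and $C^{\beta_i}$ norm at most $K$.
- For every $\tau>0$,
$$
\mu\{S_0\le\tau\}\le C_{\rm svb}\tau^\alpha. \tag{2}
$$

We assume $t_i\le\min_{l\le i}d^{(l)}$, as is usual for lower bounds. Set
$$
\gamma_i=\prod_{l>i}(\beta_l\wedge1)\quad(-1\le i\le q),\qquad \beta_i^*=\beta_i\gamma_i,\qquad \rho=\min_i\beta_i^*,
$$
and let $\mathfrak M_n=\inf_{\widehat S}\sup_{S_0\in\mathcal G_\alpha}\mathbb E\widetilde H^2(\widehat S,S_0)$, with the infimum over all estimators.

Let $\sigma(y)=y_+$ and $F\ge K\ge1$. We write $\mathcal F_\sigma(L,r,B,F)$ for the fully connected networks with $L$ hidden layers of width $r$, activation $\sigma$ in all layers including the output, parameters bounded by $B$, and values at most $F$ on $[0,1]^d$. Constants implicit in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the problem.

## 3 An oracle inequality

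The following inequality is sufficient for our purposes. Its proof is the affinity argument of Barron and Cover (1991), applied to Poisson likelihoods.

**Proposition 1 (Oracle inequality).** *Let $S_0\le F$. Let $\mathcal F$ be a class of functions with values in $[0,F]$ that has a uniform $1/n$-net of cardinality $N$. Then*
$$
\mathbb E\widetilde H^2(\widehat S_n,S_0)\lesssim\inf_{S\in\mathcal F}R(S)+\frac{1+\log N}{n}.
$$

*Proof.* Clip the net to $[0,F]$ and add $1/n$ to each element. One of the resulting functions, $\widehat U$, satisfies $\widehat S_n\le\widehat U\le\widehat S_n+2/n$. Hence $\widetilde H^2(\widehat U,\widehat S_n)\le1/n$, and $\ell_n(\widehat U)\le\ell_n(S)+2/n$ for every $S\in\mathcal F$.

For a fixed element $U$, let $H_z^2\le F+1$ be the squared Hellinger distance between $U(\cdot\mid z)$ and $S_0(\cdot\mid z)$. The Poisson exponential formula gives, with $c=c(F)>0$,
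$$
\mathbb E e^{-n\{\ell_n(U)-\ell_n(S_0)\}/2}=\big(\mathbb E e^{-H_Z^2}\big)^n\le e^{-cn\widetilde H^2(U,S_0)}.
$$
Summing over the net yields
$$
\mathbb E\exp\big[cn\widetilde H^2(\widehat U,S_0)-\tfrac n2\{\ell_n(S)-\ell_n(S_0)\}-1\big]\le N.
$$
Apply Jensen's inequality and the identity $\mathbb E\{\ell_n(S)-\ell_n(S_0)\}=R(S)$. ∎

## 4 Convergence rates for deep neural network estimators

### 4.1 Bottlenecks and bypassed layers

Define
$$
k_{q+1}=1,\qquad k_l=\min\{d^{(l)},\,t_lk_{l+1}\}.
$$
At most $k_l$ of the coordinates entering layer $l$ can influence the output, and $k_l\ge t_i$ whenever $l\le i$. Put
$$
m_i=\min_{l\le i}k_l-t_i,\qquad j_i=k_0-t_i.
$$
We call layer $i$ *bypassed* if $m_i\ge1$ and a *bottleneck* if $m_i=0$. At or before a bottleneck, all dependence on $x$ passes through $t_i$ coordinates. A layer is *hardest* if it maximizes $t_i/\beta_i^*$, so that it determines $\phi_n$.

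Fix any $\zeta\in[1/2,1)$ and let
$$
b(t,j)=\begin{cases}1,&t=1\text{ or }j=0,\\ (j+1)\max\{2j,(1-\zeta)^{-1}\},&\text{otherwise.}\end{cases}
$$
A bottleneck $i$ is *regular* if $\beta_l\ge b(t_i,j_i)$ for all $l<i$. A hardest bottleneck with $t_i=1$ is always regular, because an earlier layer with $\beta_l<1$ would be harder. Set
$$
\Delta_i=\min\Big\{\frac{\alpha\rho}{j_i+1},\,\zeta\Big\}\ \text{ at regular bottlenecks},\qquad \Delta_i=0\ \text{ at all other layers},
$$
and define
$$
\kappa_i=\max\Big\{\frac{t_i}{2\beta_i^*},\ \frac{t_i-\Delta_i}{a\beta_i^*}\Big\},\qquad \kappa=\max_i\kappa_i,\qquad \psi_n=n^{-1/(1+\kappa)}.
$$
Let $\iota=1$ if the two terms defining $\kappa_i$ are equal for some $i$ with $\kappa_i=\kappa$, and let $\iota=0$ otherwise.

### 4.2 Upper and lower bounds

**Theorem 1 (Convergence rate).** *Let $\varepsilon_n=(n^{-1}\log^3n)^{1/(1+\kappa)}\log^\iota n$. Choose, with sufficiently large constants,*
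$$
L\asymp\log n,\qquad r\asymp(n\varepsilon_n/\log^3n)^{1/2},\qquad\log B\asymp\log n.
$$
*For large $n$, maximum likelihood over $\mathcal F_\sigma(L,r,B,F)$ gives*
$$
\sup_{S_0\in\mathcal G_\alpha}\mathbb E\widetilde H^2(\widehat S_n,S_0)\lesssim\varepsilon_n.
$$
*Maximum likelihood over a suitable finite set of networks has risk $O(\psi_n\log^\iota n)$, uniformly over $\mathcal G_\alpha$.*

For every class, $\psi_n\le\phi_n$ and $\varepsilon_n=o(\phi_n\log^3n)$. When $\iota=1$, the second statement holds because $\kappa<\max_it_i/(a\beta_i^*)$.

In the remaining statements, $K$ and $C_{\rm svb}$ are sufficiently large constants.

**Theorem 2 (Minimax lower bound).** *For every layer $i$, $\mathfrak M_n\gtrsim n^{-2\beta_i^*/(2\beta_i^*+t_i)}$. Moreover, $\mathfrak M_n\gtrsim n^{-1/(1+\kappa_i)}$ in each of the following cases.*

*(a) Layer $i$ is bypassed, and either $\alpha\beta_i^*\le m_i$ or $\min_l\beta_l\le1$.*

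*(b) Layer $i$ is a regular bottleneck satisfying the following three conditions:*

- *$\alpha\rho\le\zeta(j_i+1)$;*
- *$t_i=1$ or $t_0>j_i$;*
- *$\rho=\beta_i^*$, or $\beta_l\le1$ for some $l>i$.*

Comparing exponents in the two theorems gives the following.

**Corollary 1 (Optimality).**

1. *If every hardest layer is a regular bottleneck, the network estimator has risk $O(n^{-c}\phi_n)$ for some $c>0$.*
2. *If some hardest layer satisfies (a), then $\mathfrak M_n\asymp\phi_n$.*
3. *If some layer with $\kappa_i=\kappa$ satisfies (a), (b), or $\kappa_i=t_i/(2\beta_i^*)$, then $\psi_n\lesssim\mathfrak M_n\lesssim\psi_n\log^\iota n$.*

Suppose, for example, that $\min_l\beta_l\le1$ and that the hardest bottlenecks, if any, are regular. Then $\phi_n$ is the minimax rate if and only if some hardest layer is bypassed. Part 3 applies whenever $\beta_q\le1$, $\zeta\ge\alpha$, and every bottleneck is regular with $t_i=1$ or $t_0>j_i$.

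### 4.3 Examples

*Index models.* Take $q=1$, $t_0=d$, $d^{(1)}=t_1=t$ and $\beta_1=\beta$, with $\alpha\beta<d-t+1$. Choose $\zeta\ge\alpha\beta/(d-t+1)$ and let $\beta_0$ be sufficiently large. Layer 1 determines $\kappa$ and satisfies (b), which gives (1). For $t=1$, formula (1) also holds when $\alpha\beta\ge d$, since its first term is then the smaller one. With $d=3$, $t=1$, $\beta=2$ and $\alpha=1/2$, the minimax rate is $n^{-4/5}$, whereas $\phi_n=n^{-3/4}$.

*Smooth combinations of univariate functions.* Take $q=1$, $t_0=1$, $d^{(1)}=t_1=d\ge2$, $\beta_0=\beta$ and $\beta_1\ge1\vee d\beta$. Layer 0 is hardest and $m_0=d-1$. Hence $\mathfrak M_n\asymp n^{-a\beta/(a\beta+1)}$ when $\alpha\beta\le d-1$. This class and the single-index class have the same $\phi_n$ but different minimax exponents.

The last example shows that regularity cannot be omitted. Changing the smoothness of a layer that is not hardest can change the minimax exponent.

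**Theorem 3 (A bottleneck preceded by a Lipschitz layer).** *Let $q=1$, $d^{(1)}=t_1=t\ge4$, $d=t+1$, $t_0=3$ and $\beta_1=1$. For every $\beta_0\ge1$, layer 1 is a bottleneck and is the only hardest layer. If $\beta_0\ge4$, the minimax exponent is*
$$
\min\Big\{\frac2{2+t},\ \frac a{a+t-\alpha/2}\Big\}.
$$
*If $\beta_0=1$, then $\mathfrak M_n\asymp\phi_n=n^{-a/(a+t)}$.*

## 5 Sets of small intensity at a bottleneck

Write $|E|$ for Lebesgue measure, $E^h$ for the closed $h$-neighborhood of $E$, and $\mathcal N(E,h)$ for its covering number by balls of radius $h$.

### 5.1 Volumes of preimages

We use the quantitative Sard theorem of Yomdin (1983); see also Yomdin and Comte (2004). Let $u$ map an $m$-dimensional unit cube to $\mathbb R^t$ with bounded $C^b$ norm, $b>1$. Let $A$ be the set where, for every $s$, the $s$th largest singular value of $Du$ is at most $\Lambda_s$. Then
$$
\mathcal N(u(A),\eta)\lesssim\sum_{s=0}^{m\wedge t}\Lambda_1\cdots\Lambda_s\,\eta^{-s-(m-s)/b},\qquad0<\eta\le1. \tag{3}
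$$

**Lemma 1 (Preimage inequality).** *Let $k=t+j$, and let $u:[0,1]^k\to\mathbb R^t$ have bounded $C^b$ norm, where $b=b(t,j)$. For every subset $E$ of the range of $u$ and every $0<h\le1$,*
$$
h^t\mathcal N(E,h)\lesssim|u^{-1}(E^h)|^{1/(j+1)}+h^\zeta .
$$

The exponent $1/(j+1)$ is sharp. For $u(x)=(x_1,\dots,x_{t-1},x_t+\dots+x_k)$, the slab $\{v_t\le w\}$ has a preimage of volume $\asymp w^{j+1}$.

*Proof.* Let $U$ be the range of $u$ and put $V=|u^{-1}(E^h)|$. Choose a maximal family of disjoint balls of radius $h$ centered in $E$. It suffices to bound their total volume. If $j=0$, each ball has a preimage of volume $\gtrsim h^t$ because $u$ is Lipschitz, and the result follows.

Let $j\ge1$. For all small $w$, we construct $\eta\ge w^{1/\zeta}$ and a closed set $\mathcal B\supset\partial U$ such that
$$
|\mathcal B^{2\eta}|\lesssim w,\qquad |u^{-1}(G)|\gtrsim w^j|G|\quad\text{for Borel }G\subset U\setminus\mathcal B. \tag{4}
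$$
To see that this suffices, take $w=V^{1/(j+1)}+h^\zeta$. We may assume that $w$ is small, and we have $h\le\eta$. The balls meeting $\mathcal B$ have total volume $O(w)$. The others lie in $U\setminus\mathcal B$ and have total volume $O(V/w^j)=O(w)$.

*Step 1: the case $t=1$.* Take $\eta=w$, and let $\mathcal B$ be the $Cw$-neighborhood of the endpoints of the interval $U$. Let $x_-$ and $x_+$ minimize and maximize $u$. For each $y\in[0,1]^k$, the function $u$ takes every value in $U\setminus\mathcal B$ on the segment from $(1-w)x_-+wy$ to $(1-w)x_++wy$. Since $u$ is Lipschitz, this segment meets $u^{-1}(G)$ in length $\gtrsim|G|$. The segments are parallel, and their projection onto the orthogonal hyperplane has volume $\gtrsim w^{k-1}$. Fubini's theorem gives (4).

*Step 2: the exceptional set for $t\ge2$.* Extend $u$ to $\mathbb R^k$ with comparable norm. Define $\eta\le w$ by $w=\eta^{1-(j+1)/b}$. The choice of $b$ gives
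$$
\eta\ge w^{1/\zeta},\qquad\eta^{j-1/2}\ge w^j. \tag{5}
$$
Let $\Sigma$ consist of the values $u(x)$ such that $x$ lies on a face of the cube and, for some unit vector $e$, the gradient of $e\cdot u$ along that face has norm at most $C_1\eta$ at $x$. Faces of every dimension are included, as is the cube itself, and $C_1\ge1$ is a large constant. Applying (3) on each face gives $\mathcal N(\Sigma,\eta)\lesssim\eta^{-(t-1)-(j+1)/b}$. Every $O(\eta)$-neighborhood of $\Sigma$ therefore has volume $O(w)$.

Next, divide the cube into congruent cells of side between $\sqrt w$ and $2\sqrt w$. Call a cell *peripheral* if it contains a point with fewer than $t$ coordinates in $(\sqrt w,1-\sqrt w)$. There are $O(w^{-(t-1)/2})$ peripheral cells. For each cell $Q$, the convex hull of $u(Q)$ has diameter $O(\sqrt w)$. An $O(w)$-neighborhood of its boundary thus has volume $O(w^{1+(t-1)/2})$. For any large constant $C_2$, the set
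$$
\mathcal B=\Sigma^{C_2\eta}\cup\bigcup_{Q\text{ peripheral}}\big(\partial\operatorname{conv}u(Q)\big)^{C_2w}
$$
satisfies the first part of (4).

*Step 3: a deepest point of a fiber.* Fix $v\in U\setminus\mathcal B$. Among the points of the cube with $u(x)=v$, choose one that maximizes
$$
\delta=\min_{1\le c\le k}\min\{x_c,1-x_c\}.
$$
Let $\lambda$ be the $t$th singular value of $Du(x)$. Since $v\notin\Sigma$, we have $\lambda>\eta$. We claim that either $\delta\ge w$, or

$(*)$ $\delta\ge\eta$, and $\ker Du(x)$ contains a unit vector $y_0$ supported on coordinates $c$ with $x_c\in(\sqrt w,1-\sqrt w)$.

Suppose $\delta<w$, and call the coordinates attaining $\delta$ tight. Consider the convex cone of directions that move every tight coordinate strictly inward. By maximality and the implicit function theorem, this cone does not meet $\ker Du(x)$. We can therefore separate its image under $Du(x)$ from zero. This gives a unit vector $e$ such that $e\cdot\partial_cu(x)$ is zero if $c$ is not tight, nonpositive if $x_c=\delta$, and nonnegative if $x_c=1-\delta$.

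Move the tight coordinates to the boundary. At the resulting point, the gradient of $e\cdot u$ along the corresponding face is $O(\delta)$, and the value of $u$ is within $O(\delta)$ of $v$. As $v\notin\Sigma^{C_2\eta}$, this forces $\delta\ge\eta$.

The sign conditions also give $e\cdot Du(x)(x'-x)\le C\delta$ for every $x'$ in the cube. By Taylor's theorem, $e\cdot(u(x')-v)\le C'w$ on the cell $Q$ containing $x$. So $v$ is within $C'w$ of $\partial\operatorname{conv}u(Q)$, and $Q$ cannot be peripheral. At least $t$ coordinates of $x$ thus lie in $(\sqrt w,1-\sqrt w)$. They are not tight, so the corresponding columns of $Du(x)$ are orthogonal to $e$ and hence linearly dependent. This proves $(*)$.

In both cases $x$ is an interior regular point. Hence $v$ is interior to $U$, and $\partial U\subset\mathcal B$.

*Step 4: the size of the fiber.* Let $c_0$ be a small constant. For $y\in\ker Du(x)$ with $|y|\le2c_0\lambda$, there is $z\perp\ker Du(x)$ such that
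$$
u(x+y+z)=v,\qquad|z|\le C|y|^2/\lambda\le|y|.
$$
Indeed, the map $z\mapsto z-Du(x)^+\{u(x+y+z)-v\}$, where $+$ denotes the pseudoinverse, sends this ball to itself. Brouwer's theorem gives a fixed point.

If $\delta\ge w$, let $Y$ be the ball of radius $c_0(w\wedge\lambda)$ in $\ker Du(x)$. Under $(*)$, let
$$
Y=\{sy_0+y':\ |s|\le c_0\sqrt{\eta\lambda},\ \ y'\in\ker Du(x),\ \ y'\perp y_0,\ \ |y'|\le c_0\eta\}.
$$
In the second case $|z|\lesssim c_0^2\eta$. In both cases, the points $x+y+z$ with $y\in Y$ lie in the cube and within $4c_0\lambda$ of $x$. The Jacobian $Ju=\det(Du\,Du^\top)^{1/2}$ is $O(\lambda)$ in this neighborhood. Orthogonal projection does not increase Hausdorff measure, so
$$
\int_{u^{-1}(v)\cap[0,1]^k}\frac{d\mathcal H^j}{Ju}\gtrsim\frac{\mathcal H^j(Y)}\lambda\gtrsim
\begin{cases}(w\wedge\lambda)^j/\lambda,&\delta\ge w,\\ \eta^{j-1}\sqrt{\eta/\lambda},&\text{under }(*).\end{cases}
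$$
Since $\eta<\lambda\lesssim1$, both expressions are $\gtrsim w^j$ by (5). The coarea formula gives the second part of (4). ∎

### 5.2 Covering the low-intensity set

A smooth function can be small on a thin set that meets many grid cubes. To handle this, we use a consequence of the tube estimate of Wongkew (1993). If a cube in $\mathbb R^t$ is divided into $M^t$ equal closed subcubes, the zero set of a nonzero polynomial meets at most $C_*M^{t-1}$ of them. Here $C_*$ depends only on $t$ and the degree.

**Lemma 2 (Covering bound).** *Let $u$ be as in Lemma 1, and let $f$ have bounded norm in $C^\rho(\mathbb R^t)$. Suppose that $f\circ u\ge0$ and $|\{f\circ u\le\tau\}|\lesssim\tau^\alpha$ for all $\tau>0$. Put $\Delta=\min\{\alpha\rho/(j+1),\zeta\}$. Then $E_p=u(\{f\circ u\le p^\rho\})$ satisfies*
$$
\mathcal N(E_p,p)\lesssim p^{\Delta-t},\qquad0<p\le1.
$$

*Proof.* Choose an integer $M\ge2$ with $C_*M^{\Delta-1}\le1/2$. It suffices to treat $p\in\{1,M^{-1},M^{-2},\dots\}$. Let $N(p)$ count the closed grid cubes of side $p$ that meet $E_p$. For such a cube $Q$, the Taylor polynomial $P_Q$ of $f$ at its center satisfies $|f-P_Q|\le Cp^\rho$ on the concentric cube $3Q$. Call $Q$ *flat* if $\sup_Q|P_Q|\le\Lambda p^\rho$, where $\Lambda$ is chosen below.

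If $Q$ is flat, then $f\le C_\Lambda p^\rho$ on $3Q$. Apply Lemma 1 with $h=p$ to the part of $E_p$ in flat cubes. It shows that there are $O_\Lambda(p^{\Delta-t})$ flat cubes.

If $Q$ is not flat, then
$$
E_p\cap Q\subset\big\{|P_Q|\le(C+1)\Lambda^{-1}\sup\nolimits_Q|P_Q|\big\}.
$$
For $\Lambda$ large, depending on $M$, this set meets at most $C_*M^{t-1}$ subcubes of $Q$. Otherwise, rescale $Q$ to the unit cube, normalize the polynomials, and let $\Lambda\to\infty$. A subsequence would converge to a nonzero polynomial with zeros in more than $C_*M^{t-1}$ subcubes.

Since $E_{p/M}\subset E_p$, we obtain $N(p/M)\le C_*M^{t-1}N(p)+O(p^{\Delta-t})$. Thus $A(p)=p^{t-\Delta}N(p)$ satisfies $A(p/M)\le A(p)/2+O(1)$ and is bounded. ∎

We now apply this to $S_0\in\mathcal G_\alpha$. By Whitney's extension theorem and an affine rescaling, we may assume that all components are defined on the whole space with bounded Hölder norms, and that intermediate values lie in $[0,1]$. Assign exactly $t_l$ arguments to each component of $g_l$. Call the output *active*, and recursively call the arguments of an active component active. At most $k_l$ coordinates entering layer $l$ are active.

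Let $v(x)\in[0,1]^{t_i}$ be the argument vector of an active component of $g_i$. Then
$$
\mathcal N\big(v(\{S_0\le p^{\beta_i^*}\}),p\big)\lesssim p^{\Delta_i-t_i},\qquad0<p\le1. \tag{6}
$$
This is immediate if $\Delta_i=0$. At a regular bottleneck, choose $l\le i$ with $k_l=t_i$. Let $u$ consist of the active coordinates entering layer $l$, padded with zeros to dimension $t_i$. It is a $C^{b(t_i,j_i)}$ function of $k_0$ input variables, and $S_0=f\circ u$, where $f$ is formed from layers $l,\dots,q$.

The function $f$ belongs to $C^\rho$. If these layers all have smoothness at least one, their composition has the least of their smoothness indices. Otherwise it is Hölder with exponent $\gamma_{l-1}$, which equals $\beta_s^*$ for the first $s\ge l$ with $\beta_s<1$. Finally, $v$ is a Lipschitz function of $u$, and $p^{\beta_i^*}\le p^\rho$. Lemma 2 gives (6).

## 6 Proof of the upper bound

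**Proposition 2 (Approximation).** *For small $\varepsilon>0$, put $N_\varepsilon=\varepsilon^{-\kappa}\log^{\iota(1+\kappa)}(1/\varepsilon)$. There is a finite set*
$$
\mathcal F_\varepsilon\subset\mathcal F_\sigma\big(\lceil C\log(1/\varepsilon)\rceil,\lceil C\sqrt{N_\varepsilon}\rceil,\varepsilon^{-C},F\big)
$$
*with $\log\#\mathcal F_\varepsilon\lesssim N_\varepsilon$ such that $\min_{S\in\mathcal F_\varepsilon}R(S)\lesssim\varepsilon$ for every $S_0\in\mathcal G_\alpha$.*

Storing $N$ coefficients in a network of width $O(\sqrt N)$ is a known device (Kohler and Langer, 2021; Lu et al., 2021). We need a version for nonuniform partitions. The counting in Step 5 is that of Kolmogorov and Tikhomirov (1959). We also use the fact that bounded numbers can be multiplied to accuracy $2^{-J}$ by a network of constant width, depth $O(J)$ and bounded weights (Yarotsky, 2017).

*Proof.* Put $J=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large. We replace the active components by network blocks, one layer at a time.

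*Step 1: one block.* Consider a component $g$ of $g_i$, and suppose that earlier blocks approximate its argument $v(x)$ by $\widetilde v(x)\in[0,1]^{t_i}$. The function
$$
y\mapsto\sigma\big(4^J(y-\tfrac12)+1\big)-\sigma\big(4^J(y-\tfrac12)\big)
$$
returns the leading binary digit of $y\in[0,1)$ unless $\frac12-4^{-J}<y<\frac12$. Iterating it extracts the first $J$ digits exactly, unless $y\in2^{-J}\mathbb Z+(-4^{-J},0)$.

Apply this to the numbers $(1-2^{-J})\widetilde v_c+s4^{-J}$, $c\le t_i$, with a shift $s\in\{0,\dots,2^J-1\}$. For each $x$ and $c$, at most one shift fails. Some shift therefore fails only on a set of $\mu$-measure $O(2^{-J})$. Off that set, we obtain a dyadic point $v^\circ(x)$ with $|v^\circ-\widetilde v|\lesssim2^{-J}$. Call $x$ *good* if no block constructed so far fails at $x$.

Now take a tree of dyadic cubes with $N$ leaves, all of side at least $2^{-J}$. For a cube $Q$ of side $h$ in the tree, let $P_Q$ be the Taylor polynomial of $g$ at its center, with each coefficient of order $m$ rounded to a multiple of $h^{\beta_i-m}$. Then $|P_Q-g|\lesssim h^{\beta_i}$ on $Q$.

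Interleaving the digits of $v^\circ$ gives an integer $z$, and each leaf corresponds to an interval of values of $z$. Arrange these intervals in at most $\lceil\sqrt N\rceil$ consecutive groups, each containing at most $\lceil\sqrt N\rceil$ intervals. For integers,
$$
\mathbf 1\{z_-\le z\le z_+\}=\sigma\{1-\sigma(z_--z)-\sigma(z-z_+)\}.
$$
Two layers of width $O(\sqrt N)$ thus compute the group indicators. Linear combinations of these indicators return the endpoints $z_{m,\pm}$ and stored values $y_m\in[0,C]$ of the intervals in the selected group, with $y_m=0$ in unused positions. The sum
$$
\sum_m\sigma\{y_m-C\sigma(z_{m,-}-z)-C\sigma(z-z_{m,+})\}
$$
is the value stored for the leaf containing $v^\circ$.

The monomial coefficients of $P_Q$ are bounded, so after adding a constant they can be retrieved in this way. Multiplication networks then evaluate $P_Q(v^\circ)$ to accuracy $2^{-J}$. For $i<q$, clip the result to $[0,1]$. The block has depth $O(J)$, width $O(\sqrt N)$ and weights at most $2^{O(J)}$.

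*Step 2: choice of the trees.* Let $\tau$ range over the powers of two in $[\varepsilon^{1/a},1]$, and let $\xi$ be the smallest of them. Partition the domain into
$$
D_\xi=\{S_0\le\xi\},\qquad D_\tau=\{\tau/2<S_0\le\tau\}\ \ (\xi<\tau<1),\qquad D_1=\{S_0>1/2\}.
$$
By (2), $\mu(D_\tau)\lesssim\tau^\alpha$. For each layer, put
$$
\vartheta_i=\frac{t_i}{2\beta_i^*},\qquad\chi_i=(1-\alpha)\vartheta_i-\frac{\Delta_i}{\beta_i^*},\qquad\omega_{i\tau}=\frac{\tau^{-\chi_i/(1+\vartheta_i)}}{\sum_{\tau'}(\tau')^{-\chi_i/(1+\vartheta_i)}}.
$$
For a small constant $c_0$, define tolerances and mesh sizes by
$$
e_{i\tau}=c_0(\varepsilon\,\omega_{i\tau}\,\tau^{1-\alpha})^{1/2}\le c_0\tau,\qquad h_{i\tau}=e_{i\tau}^{1/\beta_i^*}.
$$
These are bounded below by a power of $\varepsilon$, so we may assume $2^{-J\gamma_{-1}}\le\min_{i,\tau}e_{i\tau}/2$. In a block of layer $i$, split a dyadic cube whenever, for some $\tau$, its side exceeds $h_{i\tau}$ and it contains $v^\circ(x)$ for a good $x\in D_\tau$.

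Let $\mathcal E_i(x)$ be the largest error among the active coordinates entering layer $i$, so that $\mathcal E_0=0$. For good $x\in D_\tau$,
$$
\mathcal E_{i+1}\lesssim(\mathcal E_i+2^{-J})^{\beta_i\wedge1}+h_{i\tau}^{\beta_i}.
$$
Raising this to the power $\gamma_i$ and using induction gives
$$
\mathcal E_{i+1}^{\gamma_i}\lesssim\sum_{l\le i}e_{l\tau}\lesssim c_0\tau, \tag{7}
$$
with constants independent of $c_0$.

*Step 3: size of the trees.* Put $p=\tau^{1/\beta_i^*}$. Since $\gamma_{i-1}\le\beta_i^*$, inequality (7) gives $|v^\circ-v|\lesssim p$ on the good part of $D_\tau$. Apply (6) at radius $h\vee p$. It shows that the corresponding points $v^\circ$ meet $O\{h^{-t_i}(h\vee p)^{\Delta_i}\}$ dyadic cubes of side $h$. For $\tau=1$ this bound is trivial.

As $\Delta_i<t_i$ and $h_{i\tau}\le p$, the sum over dyadic $h>h_{i\tau}$ is $O(h_{i\tau}^{-t_i}p^{\Delta_i})$. The size of the tree is therefore at most a constant times
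$$
\sum_\tau h_{i\tau}^{-t_i}\tau^{\Delta_i/\beta_i^*}\asymp\varepsilon^{-\vartheta_i}\sum_\tau\omega_{i\tau}^{-\vartheta_i}\tau^{-\chi_i}=\varepsilon^{-\vartheta_i}\Big(\sum_\tau\tau^{-\chi_i/(1+\vartheta_i)}\Big)^{1+\vartheta_i}.
$$
We have $\vartheta_i+\chi_i/a=(t_i-\Delta_i)/(a\beta_i^*)$. The last display is thus $O(\varepsilon^{-\kappa_i})$ if $\chi_i\ne0$, and $O\{\varepsilon^{-\kappa_i}\log^{1+\kappa_i}(1/\varepsilon)\}$ if $\chi_i=0$. In either case it is $O(N_\varepsilon)$.

*Step 4: excess risk.* Let $S$ be the final output clipped to $[\xi,F]$, and take $c_0$ small in (7). On the good part of $D_\tau$ with $\tau>\xi$, we have $S\ge\tau/4$ and $|S-S_0|\lesssim\sum_le_{l\tau}$. On the good part of $D_\xi$, we have $\xi\le S\le2\xi$. Hence
$$
R(S)\le\int\frac{(S-S_0)^2}S\,d\mu\lesssim\sum_l\sum_\tau\tau^{\alpha-1}e_{l\tau}^2+\xi^{1+\alpha}+\frac{2^{-J}}\xi\lesssim\varepsilon.
$$

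*Step 5: counting.* Let $\mathcal F_\varepsilon$ consist of the networks obtained as $S_0$ varies. Each is determined by its active coordinates, shifts, trees and rounded polynomials. The first three allow $e^{O(J+N_\varepsilon)}$ choices, and each root polynomial allows $O(1)$ choices. On a cube $Q$ of side $h$, the polynomial $P_Q$ differs from that of its parent by $O(h^{\beta_i})$. Given the parent polynomial, each rounded coefficient therefore has $O(1)$ possible values. It follows that $\log\#\mathcal F_\varepsilon\lesssim N_\varepsilon$. ∎

*Proof of Theorem 1.* By Ou and Bölcskei (2024, Theorem 2.1), the class $\mathcal F_\sigma(L,r,B,F)$ has a uniform $1/n$-net with log-cardinality $O[r^2L\log\{n(r+1)^LB^L\}]$. For our choice of parameters, this is $O(r^2\log^3n)=O(n\varepsilon_n)$. Since $N_{\varepsilon_n}\asymp n\varepsilon_n/\log^3n$, the class contains $\mathcal F_{\varepsilon_n}$. Propositions 1 and 2 give the first assertion.

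For the second, apply Proposition 1 to $\mathcal F_\varepsilon$ with $\varepsilon=\psi_n\log^\iota n$. For this choice, $N_\varepsilon\asymp n\varepsilon$. ∎

## 7 Proofs of the lower bounds

### 7.1 Reduction to hypercubes

Consider intensities $S_\theta\in\mathcal G_\alpha$ indexed by $\theta=(\theta_Q)\in\{0,1\}^N$. Suppose there are disjoint sets $W_Q$ such that $S_\theta$ depends only on $\theta_Q$ on $W_Q$, and does not depend on $\theta$ off their union. Let $\eta_Q$ be the loss $\widetilde H^2$ between two intensities that differ only in $\theta_Q$. By Jensen's inequality, their sample laws have Hellinger affinity at least $e^{-n\eta_Q}$. Assouad's argument (Tsybakov, 2009, Chapter 2) gives
$$
\mathfrak M_n\gtrsim\sum_Q\eta_Qe^{-2n\eta_Q}. \tag{8}
$$
We call the family a *hypercube at level $s$* if:

- $S_\theta\gtrsim s$ and $|S_\theta-S_{\theta'}|\lesssim s$ everywhere;
- changing any one coordinate of $\theta$ changes $\sqrt{S_\theta}$ by $\gtrsim\sqrt s$ on a set of measure $\gtrsim s^\alpha/N$.

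For such a family, $\eta_Q\gtrsim s^a/N$. By (2) and $\alpha<1$, we also have $\sum_Q\eta_Q\lesssim\int s^2/S_\theta\,d\mu\lesssim s^a$. At least half of the $\eta_Q$ are therefore of order $s^a/N$.

Suppose these families exist with $N\asymp s^{-D/\beta_i^*}$ along a geometric sequence of levels $s\to0$. Choosing $ns^a\asymp N$ in (8) yields
$$
\mathfrak M_n\gtrsim n^{-a\beta_i^*/(a\beta_i^*+D)}. \tag{9}
$$

### 7.2 Proof of Theorem 2

Write $t=t_i$ and $\gamma=\gamma_i$. For small $h$, put $\delta=h^{\beta_i}$ and $s=\delta^\gamma=h^{\beta_i^*}$. Fix a smooth bump with values in $[0,1]$, supported in $(0,1)^t$ and equal to one on the *plateau* $[1/4,3/4]^t$. Given $N$ grid cubes $Q$ of side $h$, let $\Psi_\theta$ be the sum of the rescaled bumps on the cubes with $\theta_Q=1$. Then $\delta\Psi_\theta$ has bounded $C^{\beta_i}$ norm.

Unless stated otherwise, the layers before $i$ pass coordinates on unchanged. Each layer $l>i$ adds its nonnegative inputs in groups of at most $t_l$ and raises the sums to the power $\beta_l\wedge1$. These powers are used as in Schmidt-Hieber (2020). Applied to at most $k_{i+1}$ outputs $A_1,A_2,\dots$ of layer $i$, the later layers compute a $\gamma$-Hölder function $\Phi$ with
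$$
\Phi(A)\asymp\Big(\sum_cA_c\Big)^\gamma,\qquad\Phi(A_1,0,\dots,0)=A_1^\gamma.
$$
For a nonempty set $\mathcal Z\subset2\delta\mathbb Z$, we also use the Lipschitz function $\Gamma_{\mathcal Z}=\delta+\operatorname{dist}(\cdot,\mathcal Z)$. It satisfies
$$
\Gamma_{\mathcal Z}(y)\le\tfrac54\delta\quad\text{and}\quad\Gamma_{\mathcal Z}(y+\delta)\ge\tfrac74\delta\qquad\text{if }\operatorname{dist}(y,\mathcal Z)\le\tfrac14\delta. \tag{10}
$$

*The first bound.* Take $S_\theta=1+\{\delta\Psi_\theta(x_1,\dots,x_t)\}^\gamma$ with $N\asymp h^{-t}$. Then $\eta_Q\asymp s^2h^t$. Use (8) with $ns^2h^t\asymp1$.

*Case (a).* We construct hypercubes with $N\asymp h^{-t}$, so that (9) applies with $D=t$. The bumps are functions of $x_1,\dots,x_t$.

First suppose $\alpha\beta_i^*\le m_i$. Carry $m_i$ further input variables $y_c$ to layer $i$. Its first component is $\delta+\delta\Psi_\theta$. Its other components are sums of the terms $y_c^{m_i/(\alpha\gamma)}$, with each term used once. There is room for all terms because $(k_{i+1}-1)t\ge m_i$. They belong to $C^{\beta_i}$ because the exponent is at least $\beta_i$. Thus
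$$
S_\theta\asymp s+|y|^{m_i/\alpha},
$$
and (2) holds. On a plateau, and where $|y|^{m_i/\alpha}\le cs$ with $c$ small, the two possible values are $s+O(cs)$ and $2^\gamma s+O(cs)$. This set has measure $\asymp h^ts^\alpha$, as required.

Now suppose that some layer has smoothness at most one, and let $l$ be the first such layer. Since $k_{i+1}\ge2$, there is a first layer $l'>i$ with $t_{l'}\ge2$. One further input variable $y$ can be carried in its own coordinate up to layer $l'$. Put $w=s^\alpha$, which is much larger than $\delta$.

- If $l\le l'$, let layer $l$ replace $y$ by $(y-w)_+$. This gives $S_\theta=\Phi(\delta+\delta\Psi_\theta,(y-w)_+)$.
- If $l>l'$, let layer $l$ receive $y+\delta\Psi_\theta$ and apply $\Gamma_{\mathcal Z}^{\beta_l}$, where $\mathcal Z=2\delta\mathbb Z\cap[0,w]$. This gives $S_\theta=\Gamma_{\mathcal Z}(y+\delta\Psi_\theta)^\gamma$.

In both cases $S_\theta\gtrsim s+(y-w)_+^\gamma$, which implies (2) because $1/\gamma>\alpha$. On each plateau, the required change occurs for a fixed fraction of $y\in[0,w]$. In the second case this follows from (10).

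*Case (b).* Write $j=j_i$ and $\Delta=\Delta_i=\alpha\rho/(j+1)<1$. Let the input of layer $i$ be
$$
v=\Big(x_1,\dots,x_{t-1},\frac{x_t+\dots+x_{t+j}}{j+1}\Big).
$$
For $j=0$ no computation is needed. For $0<j<t_0$ we have $i\ge1$, and layer 0 computes the average. For $t=1$ we have $k_l=1$ for some $l\le i$, and the layers before $l$ compute it by successive sums.

Put $w=h^\Delta$, which is much larger than $h$. Place the bumps on the grid cubes in the slab $w/2\le v_t\le w$. There are $N\asymp h^{\Delta-t}$ such cubes. The density of $v$ is of order $w^j$ on $\{w/4\le v_t\le2w\}$, and $\mu\{v_t\le y\}\lesssim y^{j+1}$. We construct hypercubes at level $s$ and apply (9) with $D=t-\Delta$.

If $\rho=\beta_i^*$, take
$$
S_\theta=\{\delta+\delta\Psi_\theta(v)+(v_t-w)_+^{\beta_i}\}^\gamma\ge s.
$$
Here $w^{j+1}=s^\alpha$. For $s\le\tau\le1$, we have $\mu\{S_\theta\le\tau\}\lesssim(w+\tau^{1/\rho})^{j+1}\lesssim\tau^\alpha$. Each plateau has a preimage of measure $\asymp w^jh^t\asymp s^\alpha/N$, on which the two values are $s$ and $2^\gamma s$.

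Otherwise, the hypotheses force $\beta_i>1$ and $\rho=\gamma\le1$. Let $l$ be the first layer after $i$ with $\beta_l\le1$. Put $\lambda=h(\delta/h)^{\alpha\rho}$, so that $\delta\ll\lambda\ll h$. Let $\mathcal Z$ consist of the points of $2\delta\mathbb Z$ within $\lambda$ of the midpoint of a grid interval contained in $[w/2,w]$. Layer $i$ outputs $v_t+\delta\Psi_\theta(v)$, and layer $l$ applies $\Gamma_{\mathcal Z}^{\beta_l}$. Thus
$$
S_\theta=\Gamma_{\mathcal Z}\{v_t+\delta\Psi_\theta(v)\}^\rho\ge s.
$$
The inequality $S_\theta\le p^\rho$ implies $\operatorname{dist}(v_t,\mathcal Z)\le p$. Since $w^{j+1}=h^{\alpha\rho}$ and $\alpha\rho<1$,
$$
\mu\{S_\theta\le p^\rho\}\lesssim\begin{cases}h^{\alpha\rho-1}(\lambda+p)\lesssim p^{\alpha\rho},&\delta\le p\le h,\\(w+p)^{j+1}\lesssim p^{\alpha\rho},&h<p\le1.\end{cases}
$$
So (2) holds. By (10), each coordinate of $\theta$ produces the required change on a set of measure $\gtrsim w^jh^{t-1}\lambda\asymp s^\alpha/N$.

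In both (a) and (b), combining (9) with the first bound gives $\mathfrak M_n\gtrsim n^{-1/(1+\kappa_i)}$. ∎

### 7.3 Proof of Theorem 3

Take $\zeta=1/2$. We have $j_1=1$ and $b(t,1)=4$. For $\beta_0\ge4$, layer 1 is regular with $\Delta_1=\alpha/2$, determines $\kappa$, and satisfies (b). Corollary 1 gives the exponent.

For $\beta_0=1$, Theorem 1 gives the upper bound $\phi_n$. For the lower bound, we truncate the construction of Kaufman (1979), which maps a cube onto a square while sending most of the volume to curves.

Let $M=16$. Starting from $[0,1]^3$ at level 0, place inside each level-$l$ cube $M^2$ cubes of side $M^{-l-1}$. Choose them so that their concentric doubles lie in the parent and have disjoint interiors. This is possible because $8^3\ge M^2$. Associate $[0,1]^3$ with $[0,1]^2$, and match the children of each cube with the $M^2$ subsquares of its square.

For a cube $Q$, let $Q^-$ be its parent, $x_Q$ its lower corner, and $z_Q$ the lower corner of its square. Let $\chi_Q$ be a cutoff with values in $[0,1]$ that equals one on $Q$ and vanishes off $2Q$. At level $l$, take its Lipschitz constant to be $O(M^l)$. With $\pi$ the projection onto the first two coordinates, define
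$$
T(x)=\sum_{1\le\operatorname{level}(Q)\le J}\chi_Q(x)(z_Q-z_{Q^-})+\sum_{\operatorname{level}(Q)=J}\chi_Q(x)\,\pi(x-x_Q).
$$
Within each sum, the gradients are bounded and have essentially disjoint supports. Hence $T$ is Lipschitz uniformly in $J$. It projects each level-$J$ cube onto its square. The image of Lebesgue measure under $T$ therefore dominates $M^{-J}$ times Lebesgue measure on $[0,1]^2$.

Let $\Omega_l$ be the union of the doubled level-$l$ cubes, with $\Omega_0=[0,1]^3$. Then $|\Omega_l|\lesssim M^{-l}$. For $l<J$, the map $T$ sends $\Omega_l\setminus\Omega_{l+1}$ into the union $Y_l$ of the $M^{2l}$ segments $[z_{Q^-},z_Q]$ at level $l$, where $Y_0=\{0\}$. Each segment has length $O(M^{-l})$. Put
$$
p_l=cM^{-l/\alpha},\qquad h=p_J,\qquad f(z)=\max_{l<J}\{p_l-\operatorname{dist}(z,Y_l)\}_+ .
$$
The function $f$ is 1-Lipschitz. The sets $Y_l^{3p_l}$ have total area $O(c\sum_lM^{l(1-1/\alpha)})$, which is below $1/4$ for small $c$ because $\alpha<1$. Thus $f$ vanishes on at least half of the grid squares of side $h$ in $[0,1]^2$.

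Let layer 0 compute $v=(T(x_1,x_2,x_3),x_4,\dots,x_{t+1})$. Place bumps on the $N\asymp h^{-t}$ grid cubes lying over these squares, and set
$$
S_\theta=h+f(v_1,v_2)+h\Psi_\theta(v).
$$
For $h\le\tau\le1$, let $l$ be the least index with $p_l\le\tau$. Then $S_\theta\le\tau$ implies $(x_1,x_2,x_3)\in\Omega_l$. This set has measure $O(M^{-l})=O(\tau^\alpha)$, so (2) holds. Each plateau has a preimage of measure $\gtrsim M^{-J}h^t\asymp h^\alpha/N$. We have a hypercube at level $h$, and (9) with $D=t$ completes the proof. ∎

## 8 Discussion

For $0<\alpha<1$, the dimension and effective smoothness of the hardest layer do not determine the minimax Hellinger rate. At a bypassed layer, a separate variable can confine the low intensity to a small set while the whole component still has to be estimated at fine resolution. At a regular bottleneck, Lemma 1 prevents this. Fine resolution is then needed only on a small part of the component's domain, and a narrower network attains a faster rate.

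Theorem 1 applies to every class in Section 2, but our lower bounds do not determine the exponent for all of them. Gaps can remain in the following cases:

- a bottleneck is not regular;
- a bottleneck has $t_i\ge2$ and $t_0\le j_i$;
- a bottleneck has $\rho<\beta_i^*$ and is followed only by layers of smoothness greater than one;
- $\alpha$ times the smoothness exceeds the ranges in Theorem 2.

We have also not determined the logarithmic factor when $\iota=1$, or the least smoothness for which Lemma 1 holds. As in Yara and Terada (2026), the estimators are exact likelihood maximizers whose architecture depends on the parameters of the class.
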